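# Minimum-Energy Multiple Unicast in Mobile Ad Hoc Networks: Unbounded Gains From Network Coding

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile node can carry stored bits without spending transmit energy. This paper asks how much energy network coding saves over optimal routing when many unicast sessions share such carriers and a deadline. We use the time-lined graph of Wu, Chou, and Kung, in which the network passes through $L$ known maps and buffering is free. We assume a minimum transmission range and a path-loss exponent at least equal to the dimension. Consider a planar random network with $\Theta(n)$ constant-speed relays and $n$ sessions of length $D$ in uniformly random directions, and let a relay travel $(1-\eta)D$ by the deadline. For $L\ge3$, polynomially long steps, and $\eta$ between a negative power of the step length and $1/2$, the minimum energy-per-bit is $\Theta(\eta D)$ with routing and $\Theta(\eta^{3/2}D)$ with coding. XOR suffices, and the lower bound covers all codes. The gain reaches order $n^{1/12}/\sqrt{\log n}$. Under similar conditions we determine its order in every dimension $d\ge2$ for every distribution of directions and, for odd $L\ge3$, for pairs drawn uniformly from a ball. With a fixed number $L\ge3$ of independent uniform maps, the average gain is $\Omega((\log n/\log\log n)^{1/L})$. With only two maps, the gain is bounded in probability, both for sessions of common length and for independent maps.**

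***Index Terms*—Cut-set bound, energy efficiency, mobility, multiple unicast, network coding, random networks, routing.**

## I. INTRODUCTION

This paper studies the least energy needed to deliver many independent messages by a common deadline in a mobile ad hoc network. Wu, Chou, and Kung [1] represent such a network by a *time-lined graph*, a sequence of known maps joined by free buffering edges. They solve the problem for one multicast session and propose studying the average gain of coding over routing. For several sessions, they give an inner bound that treats the sessions separately and an outer bound based on cuts. We ask the average-gain question for several sessions. *Does the motion of the nodes make mixing different sessions worth more than a constant factor in a typical network?*

Earlier work on static networks suggests modest gains. The energy gain for one multicast session in Euclidean space is bounded by a constant [2], as is the throughput gain for multiple unicast in random networks [3]. An energy gain of three is attained on a planar lattice [4]. In undirected wireline networks, coding is now known to beat routing [5], with a worst-case gain logarithmic in the number of sessions [6].

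For changing topologies, a logarithmic energy gain is known for all-to-all broadcast, but the comparison there is between simple distributed algorithms [7]. Coding within a session improves throughput-delay tradeoffs [8], [9]. It saves nothing for unicast in the model of [1], where the cheapest path is known in advance. Urgaonkar and Neely [10] find the minimum energy of a delay-tolerant network without packet mixing and leave the coded case open. We know of no earlier unbounded energy gain over optimal routing in a random geometric network.

A small example shows why mobility matters. Let 21 sessions run across a circle of radius 101, from equally spaced sources to the antipodal points. There are three maps, and relays move 100 units between consecutive maps. For now, assume that relays are available everywhere in all directions, and count energy as distance covered by radio. Each message must travel 202 units, of which at most 200 are free. Routing therefore costs 42.

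Now carry the messages to the concentric unit circle. In the second map, one radio trip around that circle computes their XOR, and another distributes it. Relays then carry the XOR outward to the destinations. Each source is within $202\cos(\pi/21)<200$ of every destination *other than its own*. Every destination can therefore receive the other 20 messages for free and cancel them. The total cost is at most $4\pi<13$.

Section III shows that random networks of constant-speed relays contain enough such configurations to meet the cut bound within a constant factor. Section IV proves a stronger converse for two maps, which shows that the third map is needed. Section V obtains an unbounded gain for three or more independent maps, where there is no speed limit to compare with the deadline.

Sending an XOR through a bottleneck and canceling it with side information is a known idea. It underlies the large gains in specially designed directed graphs [11], [12] and clique covering in index coding [13]. Logarithmic savings from cliques in random side-information graphs go back to [14]. The reachability pattern in our example is the "standard example" of order theory, which is known to be realizable by containment of discs [15]. Our contribution is to show that random motion creates these structures for most of the costly traffic, and to prove the converses.

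## II. TIME-LINED GRAPHS WITH MULTIPLE SESSIONS

### A. Routing and Coding

Fix a dimension $d\ge2$ and an exponent $\alpha\ge d$. Node $w$ has position $x_l(w)\in\mathbb R^d$ in map $l=1,\dots,L$. A transmission of range $r\ge1$ reaches every node within distance $r$ in the current map, at a price of $r^\alpha$ per bit. The minimum range corresponds to capping the path gain at one. As in [1], all maps are known, buffering is free, and transmissions are scheduled one at a time, with any number of hops in a map.

There are $M$ unicast sessions. Source $s_i$ holds a uniform $k$-bit message in map 1, and destination $t_i$ must recover it by the end of map $L$. The messages are independent. Write $a_i=x_1(s_i)$ and $b_i=x_L(t_i)$.

A *code* is a fixed sequence of transmissions in map order. Transmission $e$ has range $r_e$ and carries $k_e$ bits. These are an arbitrary function of the sender's own messages and previously received packets. Decoding must be exact. Define

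$$\mathcal E_{\rm coding}=\inf\ \frac1{Mk}\sum_e k_er_e^\alpha ,$$

where the infimum is over all codes and all $k$. Let $\mathcal E_{\rm routing}$ be the average, over the sessions, of the least price of a path from $(s_i,1)$ to $(t_i,L)$. This is the energy given by the inner bound of [1, App. C]. The *gain* is

$$\beta=\mathcal E_{\rm routing}/\mathcal E_{\rm coding}.$$

Implicit constants depend only on $d$ and $\alpha$ unless stated otherwise. "W.h.p." means with probability tending to one as $n\to\infty$. The ball of radius $r$ about the origin is $B(r)$.

### B. Radio Paths

The price of a path within one map is at least the distance between its ends. In a random network this is nearly achievable.

*Lemma 1 (Price of Radio Distance):* Let $\Omega$ be a ball or cube of volume $\Theta(n)$. Suppose the nodes of a map include a unit-intensity Poisson process on $\Omega$. With probability $1-O(n^{-3})$, every two nodes in $\Omega$ at distance $\ell$ are joined within that map by a path of price $O(\ell+\log^{\alpha+2}n)$.

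*Proof:* See Appendix A.

## III. MINIMUM ENERGY UNDER A SPEED LIMIT

In this section, no node moves more than $v$ between consecutive maps. Put $\Lambda=(L-1)v$. Every route for session $i$ then has price at least $(|b_i-a_i|-\Lambda)^+$.

### A. Moving Cuts

To bound the energy of a code, we use a hyperplane that moves as fast as the nodes can.

*Lemma 2 (Moving-Cut Bound):* For every unit vector $\theta$,

$$\mathcal E_{\rm coding}\ge\frac1M\sum_i\big(\langle b_i-a_i,\theta\rangle-\Lambda\big)^+ .\tag{1}$$

*Proof:* Give the vertex $(w,l)$ the height $\langle x_l(w),\theta\rangle-(l-1)v$. Height never increases along a buffering edge. Hence everything known above a level $z$ is determined by the messages originating above $z$, together with the packets sent from height at most $z$ and heard above $z$.

Let $N(z)$ count the sessions with $(s_i,1)$ at height at most $z$ and $(t_i,L)$ above $z$. By independence of the messages, those packets contain at least $kN(z)$ bits. Transmission $e$ contributes only for $z$ in an interval of length $r_e\le r_e^\alpha$. Integration over $z$ gives (1). ∎

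### B. Constant-Speed Relays

Fix $\varepsilon>0$ and let $D=n^{1/d}$. The parameters $L\ge2$, $v$, and $\eta$ may depend on $n$, subject to

$$v\ge n^\varepsilon,\qquad \Lambda=(1-\eta)D,\qquad 0<\eta\le\tfrac12 .\tag{2}$$

In map 1, the relays form a unit-intensity Poisson process on $B(10D)$. Their displacement sequences are independent, identically distributed, and independent of their starting points. Each step has length $v$ and a uniformly distributed direction. Successive directions of one relay may be dependent, so both random walks and straight-line motion are included. The sources and destinations are additional stationary nodes, placed independently of the relays.

Define

$$\delta=\eta D,\qquad \rho=v^{(d-1)/(2d-1)}\log n .$$

Here $\delta$ is the shortfall of free motion, and $\rho$ is the accuracy with which a suitable carrier can be found. For large $n$,

$$n^{\varepsilon/3}\le\rho\le\sqrt v,\qquad L\rho\le 2D\rho/v .\tag{3}$$

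*Lemma 3 (Price of Carrying):* W.h.p., the following hold.

1) In every map, each point of $B(4D)$ has a relay within distance $\rho$. Any two nodes of $B(9D)$ at distance $\ell$ are joined at price $O(\ell+\rho)$.

2) Let $x,y\in B(4D)$ and $1\le l<l+j\le L$. Suppose that $|x-y|=jv$, or that $j\ge2$ and $|x-y|\le jv$. Then any node within $\rho$ of $x$ in map $l$ can reach any node within $\rho$ of $y$ in map $l+j$ at price $O(j\rho)$.

*Proof:* A relay starting outside $B(10D)$ could never enter $B(9D)$. By the Poisson mapping theorem, the relays in $B(9D)$ therefore form a unit-intensity Poisson process in every map, independently marked by uniform directions for the next step. Since $L\le n$, Lemma 1 applies to all maps at once.

Take a $(\rho/4)$-net of $B(5D)$ and a $(\rho/4v)$-net of the unit sphere. Fix a map $l<L$ and a point of each net. The number of relays whose position and direction match these points to the stated accuracies is Poisson with mean

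$$\Omega\big(\rho^d(\rho/v)^{d-1}\big)=\Omega(\log^{2d-1}n).$$

There are polynomially many choices, so w.h.p. all these numbers are positive. Thus, for all $x,y\in B(5D)$ at distance $v$, some relay is within $\rho$ of $x$ in map $l$ and within $\rho$ of $y$ in map $l+1$. This completes 1).

For 2), write $y-x$ as a sum of $j$ vectors of length $v$. This is possible under either hypothesis because $d\ge2$. Choose a relay for each step. Each handover spans at most $2\rho$ and has price $O(\rho)$. ∎

We assume these conclusions for the rest of the section.

### C. Coding on a Star

Let $L\ge3$, $j=\lfloor(L-1)/2\rfloor$, $A=jv$, and $A'=\Lambda-A$. Then $D/6\le A\le D/2$ and $A'\ge A$. A set of sessions with terminals in $B(2D)$ is a *star* with center $z\in B(2D)$ if its members satisfy

$$\big||a_i-z|-A\big|\le2\delta,\qquad \big||b_i-z|-A'\big|\le2\delta,\tag{4}$$

$$|b_i-a_{i'}|\le\Lambda\quad\text{whenever }i\ne i'.\tag{5}$$

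*Lemma 4 (Energy of a Star):* There is $\eta_0=\eta_0(d)>0$ such that, if $\eta\le\eta_0$, one bit can be delivered for each of the $q$ sessions of a star with total energy $O(\delta+q^2L\rho)$.

*Proof:* Let $S$ be the union of the $d$ axis-parallel segments centered at $z$ with half-length $4\sqrt d\,\delta$. Fix a session $i$, and let $u$ be the unit vector from $a_i$ toward $z$. Choose a signed coordinate vector $e$ with $\langle e,u\rangle\ge1/\sqrt d$. For small $\eta_0$ and $|\tau|\le4\sqrt d\,\delta$,

$$|z+\tau e-a_i|=|z-a_i|+\tau\langle e,u\rangle+O(\eta\delta).$$

By (4), this is less than $A$ at one end of the segment and greater than $A$ at the other. Hence $S$ contains an *entry point* at distance exactly $A$ from $a_i$. Likewise, it contains an *exit point* at distance exactly $A'$ from $b_i$.

Subdivide $S$ into a tree with $O(\delta/\rho+q)$ edges of length at most $\rho$, whose vertices include $z$ and all entry and exit points. Represent each vertex by a relay within $\rho$ of it in map $j+1$. Each tree edge can be traversed in either direction at price $O(\rho)$. The code has four parts.

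1) Carry each message to its entry point in map $j+1$.
2) Accumulate the XOR of the messages along the tree toward $z$, and send the result back along the tree.
3) Carry the XOR from each exit point to the corresponding destination.
4) Separately, between maps 1 and $L$, carry each message to the other $q-1$ destinations.

Part 2) costs $O(\delta+q\rho)$. The other parts consist of $O(q^2)$ trips, each of price $O(L\rho)$ by Lemma 3. For part 4), this uses (5) and $L-1\ge2$. Each destination decodes by canceling the other messages from the XOR. ∎

### D. Sessions of a Common Length

Let there be $n$ independent sessions. Draw $a_i$ uniformly from $B(D)$, and put $b_i=a_i+Du_i$. The direction $u_i$ is independent of $a_i$ and has an arbitrary distribution $\mu$ on the unit sphere. Define

$$m=\sup_{|\theta|=1}\ \mu\{u:|u-\theta|\le\sqrt\eta\}.$$

Covering the sphere by caps shows that $m=\Omega(\eta^{(d-1)/2})$. The uniform distribution attains this order.

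*Theorem 1 (Minimum Energy-per-Bit):* Assume (2), $L\ge3$, and $\eta\ge v^{-1/(2d-1)}\log n$. Then, w.h.p.,

$$\mathcal E_{\rm routing}=\Theta(\eta D),\qquad \mathcal E_{\rm coding}=\Theta(m\eta D).$$

The constants do not depend on $L$ or $\mu$. In particular, uniform directions give $\beta=\Theta(\eta^{-(d-1)/2})$.

*Remark:* The gain $1/m$ is the effective number of traffic directions at angular resolution $\sqrt\eta$. Take $d=2$, uniform directions, any fixed $L\ge3$, and the smallest permitted $\eta$. Then $\beta=\Theta(n^{1/12}/\sqrt{\log n})$ in a network of $\Theta(n)$ nodes. Here the outer bound of [1] has the correct order, and the inner bound is off by a polynomial factor.

*Proof:* The assumption on $\eta$ gives $\rho/v\le\eta^d$. By (3),

$$L\rho\le2\eta^{d-1}\delta .\tag{6}$$

1) *Routing.* Every route has price at least $\delta$. Carrying a message a distance $\Lambda$ toward its destination and finishing by radio has price $O(L\rho+\delta)=O(\delta)$.

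2) *Converse.* Choose $\theta$ whose cap of radius $\sqrt\eta$ has measure at least $m/2$. Since $nm\to\infty$, w.h.p. at least $nm/4$ directions lie in this cap. Each satisfies $\langle u_i,\theta\rangle\ge1-\eta/2$ and so contributes at least $\delta/2$ to the sum in (1). Thus $\mathcal E_{\rm coding}\ge m\delta/8$.

3) *Formation of stars.* If $\eta>\eta_0$, then $m=\Omega(1)$ and routing suffices. Otherwise, partition space into cubes of diameter $\delta$. Assign session $i$ to the cube containing $p_i=a_i+Au_i$. Only $O(\eta^{-d})$ cubes can be used, and (4) holds with $z$ at the center of the assigned cube.

Say that two sessions in the same cube *conflict* if $|u_i-u_{i'}|<7\sqrt\eta$. If they do not conflict, then $A(D-A)\ge D^2/12$ gives

$$|(D-A)u_i+Au_{i'}|^2=D^2-A(D-A)|u_i-u_{i'}|^2\le D^2(1-4\eta)\le(D-2\delta)^2 .$$

Since $b_i-a_{i'}=(p_i-p_{i'})+(D-A)u_i+Au_{i'}$, condition (5) follows. Every conflict-free set in a cube is therefore a star.

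4) *Number of stars.* Given $u_{i'}$, the point $p_{i'}$ lies in any specified cube with probability $O(\eta^d)$. A cap of radius $7\sqrt\eta$ is covered by $O(1)$ caps of radius $\sqrt\eta$. Hence, given session $i$, each other session independently conflicts with it with probability $O(\eta^dm)$. Moreover,

$$n\eta^dm=\Omega\big(n\eta^{2d-1}\big)=\Omega(n/v)=\Omega(\sqrt n).$$

By the Chernoff bound, w.h.p. every session has $O(n\eta^dm)$ conflicts. Greedy coloring within each cube partitions the sessions into $O(nm)$ stars in total.

5) *Energy.* The directions in a star are $7\sqrt\eta$-separated, so it has $O(\eta^{-(d-1)/2})$ members. By Lemma 4 and (6), the energy for one bit per session is

$$O\big(nm\delta+n\eta^{-(d-1)/2}L\rho\big)=O\big(nm\delta+n\eta^{(d-1)/2}\delta\big)=O(nm\delta).\qquad∎$$

### E. Uniformly Chosen Pairs

The gain does not require a common session length. Keep the same relays, and draw the $n$ sources and $n$ destinations independently and uniformly from $B(D/2)$. Now $\delta$ is the amount by which free motion falls short of the diameter of this ball.

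*Theorem 2 (Uniform Pairs):* Assume (2), let $L\ge3$ be odd, and let $\eta\ge v^{-1/(2d+4)}$. Then, w.h.p.,

$$\mathcal E_{\rm routing}=\Theta\big(D\eta^{(d+5)/2}\big),\qquad \mathcal E_{\rm coding}=\Theta\big(D\eta^{d+2}\big).$$

Again, $\beta=\Theta(\eta^{-(d-1)/2})$.

*Proof:* By (3), $L\rho\le2\delta\eta^{d+1}$. Also, $n\eta^{d+1}\ge n^{3/4}$, so all the counts below hold w.h.p. by the Chernoff bound.

Call a session *long* if $|b_i-a_i|>\Lambda$. Every other session can be routed at price $O(L\rho)$. Both ends of a long session lie within $\delta$ of the boundary, and the parallelogram law gives

$$|a_i+b_i|^2\le D^2-\Lambda^2\le2\eta D^2.\tag{7}$$

The boundary shell has relative volume $O(\eta)$. Its part within $O(D\sqrt\eta)$ of a given point has relative volume $O(\eta^{(d+1)/2})$. Thus there are $O(n\eta^{(d+3)/2})$ long sessions, each routable at price $O(\delta)$.

Conversely, a cap of the ball with height $\delta/4$ has relative volume $\Theta(\eta^{(d+1)/2})$. If $a_i$ is within $\delta/4$ of the boundary and $b_i$ is in the cap opposite $a_i$, then $|b_i-a_i|\ge\Lambda+\delta/2$. There are $\Omega(n\eta^{(d+3)/2})$ such sessions, which proves the routing estimate. There are also $\Omega(n\eta^{d+1})$ sessions running from one fixed cap to the opposite cap. Lemma 2 gives $\mathcal E_{\rm coding}=\Omega(\delta\eta^{d+1})$.

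For the matching upper bound, we may assume $\eta\le\eta_0$. Since $L$ is odd, $A=A'=\Lambda/2$, and every long session satisfies (4) with $z=0$. Let two long sessions conflict if $|a_i-a_{i'}|<3D\sqrt\eta$. If they do not conflict, (7) gives $|b_i+a_{i'}|\ge D\sqrt{2\eta}$. Then $|b_i-a_{i'}|^2\le D^2(1-2\eta)\le\Lambda^2$, which is (5).

The volume estimates show that each long session has $O(n\eta^{d+1})$ conflicts. Greedy coloring yields $O(n\eta^{d+1})$ stars. Each has $O(\eta^{-(d-1)/2})$ members, because its sources are separated points of the shell. The total energy, including the sessions that are not long, is

$$O\big(n\eta^{d+1}\delta+n\eta^{2}L\rho+nL\rho\big)=O\big(n\eta^{d+1}\delta\big).\qquad∎$$

## IV. MINIMUM ENERGY WITH TWO MAPS

The star code uses one move to bring messages together and another to take their XOR away. We now give a converse for networks with only one move. For $L=2$, define

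$$\lambda_i=\min_w\big(|a_i-x_1(w)|+|x_2(w)-b_i|\big),$$

where $w$ ranges over all nodes. This is the least radio distance of a route for session $i$.

*Theorem 3 (Two-Map Converse):* For any two maps, any sessions, and any $\lambda\ge3\sqrt d$,

$$\mathcal E_{\rm coding}\ge\frac{\lambda}{3^{d+1}\sqrt d}\cdot\frac{|\{i:\lambda_i\ge\lambda\}|}{M}.$$

*Remark:* No speed limit or randomness is assumed. The proof uses the standard rectangle property of communication protocols [16].

*Proof:* Let $I=\{i:\lambda_i\ge\lambda\}$. Partition each map into cubes of side $\sigma=\lambda/(3\sqrt d)\ge1$, and fix a code. For a cube $P$ of map 1, let $X_P$ denote the messages originating there. Let $Y$ be the sequence of packets in map 1 that are heard outside their sender's cube.

By induction on the transmissions, everything known in $P$ during map 1 is a function of $X_P$ and the entries of $Y$ sent so far. The event $Y=y$ says exactly that each cube, when given the earlier entries of $y$, produces its own entries of $y$. This is a separate condition on each $X_P$. The $X_P$ therefore remain independent given $Y$.

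For a cube $Q$ of map 2, let $Z_Q$ denote the packets heard in $Q$ from outside during that map. Let $N(Q)$ be the set of cubes that the nodes of $Q$ occupied in map 1. Let $W_Q$ denote the messages in $I$ whose destinations lie in $Q$. Then $W_Q$ is a function of $(Y,X_{N(Q)},Z_Q)$.

No message of $W_Q$ originates in $N(Q)$, since that would give $\lambda_i\le2\sqrt d\,\sigma<\lambda$. Conditional independence now yields

$$H(Z_Q)\ge H(W_Q\mid Y,X_{N(Q)})=H(W_Q\mid Y).$$

Consequently,

$$k|I|\le H(Y)+\sum_QH(W_Q\mid Y)\le H(Y)+\sum_QH(Z_Q)\le\sum_ek_e\nu_e,\tag{8}$$

where $\nu_e$ counts the cubes, other than the sender's, within range of transmission $e$.

Shift the partitions uniformly at random. Since $r_e,\sigma\ge1$ and $\alpha\ge d$,

$$\mathbb E\,\nu_e\le(1+2r_e/\sigma)^d-1\le3^dr_e^\alpha/\sigma .$$

Taking expectations in (8) proves the theorem. ∎

*Corollary 1:* Under the hypotheses of Theorem 1, but with $L=2$, w.h.p. both energies are $\Theta(\eta D)$.

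*Proof:* The routing argument in Theorem 1 also holds for $L=2$. Every $\lambda_i$ is at least $D-v=\delta$, so Theorem 3 applies with $\lambda=\delta$. ∎

## V. MINIMUM ENERGY WITH INDEPENDENT MAPS

The gains in Section III are large when the deadline is nearly long enough for free delivery. We next consider a model with no such parameter. Take $n$ sources, $n$ destinations, and a Poisson number of relays with mean $n$. In each map, place every node independently and uniformly in a cube $\Omega$ of volume $n$. Put $R=n^{1/(dL)}$.

*Theorem 4 (Independent Maps):* Fix $L\ge2$ and $\xi>0$. For all large $n$, with probability at least $1-\xi$, we have $\mathcal E_{\rm routing}=\Theta(R)$ and

$$\mathcal E_{\rm coding}=\begin{cases}\Theta(R),&L=2,\\[2pt] O\Big(R\,\big(\log\log n/\log n\big)^{1/L}\Big),&L\ge3.\end{cases}$$

The constants may also depend on $L$ and $\xi$.

*Remark:* For $L=2$, the gain is bounded in probability. For every fixed $L\ge3$, it tends to infinity in probability, and $\mathbb E\beta=\Omega((\log n/\log\log n)^{1/L})$. The code deliberately takes a long radio path in map 2. This widens the choice of carriers and shortens the paths in all other maps. Many sessions then share the long path.

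*Proof:* See Appendix B.

## VI. CONCLUSION

In the time-lined graph of a random mobile network, treating sessions separately can waste an unbounded factor of energy, even when every route is chosen with full knowledge of the future. Under the speed-limit conditions of Theorems 1 and 2, moving cuts give the order of the minimum energy, and XOR codes attain it. For sessions of common length and for independent maps, three maps permit an unbounded gain and two do not.

For three or more independent maps, we have proved only a lower bound on the gain. Its true order remains to be determined, as does the gain for shortfalls below the ranges considered here.

## APPENDIX A
## PROOF OF LEMMA 1

For $z\in\Omega$, let $g(z)$ be the distance to the nearest Poisson point, truncated at $\log n$. For $x\le\log n$, we have $\Pr(g(z)\ge x)\le e^{-cx^d}$, with $c>0$ depending on $d$. In particular, $\mathbb E\,g(z)^\alpha=O(1)$.

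Take a 1-net of $\Omega$ with $O(n)$ points. On the segment between two net points, place $z_0,\dots,z_J$ at unit spacing. Split the indices into residue classes modulo $\lceil3\log n\rceil$. Within each class, the variables $g(z_j)^\alpha$ are independent and at most $\log^\alpha n$.

A sum $S$ of independent variables in $[0,K]$ satisfies $\mathbb Ee^{S/K}\le e^{2\mathbb ES/K}$. Hence $\Pr(S\ge2\mathbb ES+10K\log n)\le n^{-10}$. Applying this to every class and every pair of net points gives, with probability $1-O(n^{-3})$,

$$\sum_jg(z_j)^\alpha=O(J+\log^{\alpha+2}n)$$

for all pairs. Since $d\ge2$, with the same probability none of the polynomially many values $g(z_j)$ is truncated.

The Poisson points nearest to successive $z_j$ form a path whose hops have length at most $1+g(z_j)+g(z_{j+1})$. Its price is $O(J+\log^{\alpha+2}n)$. Arbitrary nodes can be attached to the path between their nearest net points at an extra price $O(\log^\alpha n)$. ∎

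## APPENDIX B
## PROOF OF THEOREM 4

Constants here may depend on $L$, and $\tilde O$ suppresses powers of $\log n$. A *grid of side $\sigma$* partitions $\Omega$ into equal cubic cells with side between $\sigma$ and $2\sigma$. A *leg* is the part of a route within one map, and its length is the distance between its ends. By Lemma 1, w.h.p. every leg of length $\ell$ can be realized at price $O(\ell+\log^{\alpha+2}n)$. The additive term is negligible at all scales used below.

Divide the relays uniformly at random into $2(L-1)$ classes, with one *main* class and one *side* class for each move $l\to l+1$. These classes are independent Poisson processes. The number of relays of a given class that lie in $F$ in map $l$ and in $F'$ in map $l+1$ is Poisson with mean $\Theta(|F||F'|/n)$. Counts for disjoint sets $F\times F'$ are independent.

*Lemma 5 (Disjoint Growth):* Use either the main classes or the side classes. Give each map $l\le L-1$ a grid of side $\sigma_l\in[R/\log^2n,\,R\log n]$. Join a cell to a cell of the next map if a relay of the class for that move occupies both in turn. Fix $h\le\sqrt R$ distinct cells of map 1.

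With probability $1-e^{-\Omega(R)}$, there are disjoint unions of cells $F_1,\dots,F_h$ in map $L-1$, each of volume $\Theta((\sigma_1\cdots\sigma_{L-1})^d)$, such that every cell of $F_i$ is reachable from the $i$th starting cell. They can be chosen without examining the class for the last move.

*Proof:* Suppose disjoint reachable sets of volume $\Theta(\nu)$, with $\nu=(\sigma_1\cdots\sigma_l)^d$, have been chosen in map $l\le L-2$. Since $\nu\sigma_{l+1}^d=\tilde O(n/R^d)$, each set reaches each cell of the next map independently with probability $\Theta(\nu\sigma_{l+1}^d/n)$.

Process the sets in turn. For each, retain $\lceil c\nu\rceil$ reached cells that are not yet used, where $c>0$ is a small constant. The used cells have total volume $\tilde O(hn/R^d)=o(n)$. The number of available reached cells is therefore binomial with mean $\Theta(\nu)$, and $\nu\ge R$. The Chernoff bound and induction on $l$ complete the proof. ∎

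We prove the theorem in five steps.

**1) Lower bounds.** Put $r=c_1R$. W.h.p., every ball of radius $r$ contains at most $Cr^d$ nodes in every map, where $C$ does not depend on $c_1$. A source then reaches at most $(Cr^d)^L=C^Lc_1^{dL}n$ nodes by legs of length at most $r$.

The $n$ destinations are exchangeable. Hence the probability that this density event holds and $s_i$ reaches $t_i$ by such legs is at most $C^Lc_1^{dL}$. Choose $c_1$ small. By Markov's inequality, with probability at least $1-\xi/4$, at least half the sessions have no such route. Then $\mathcal E_{\rm routing}\ge r/2$. For $L=2$, those sessions have $\lambda_i>r$, so Theorem 3 gives $\mathcal E_{\rm coding}=\Omega(R)$.

**2) Main routes.** Let $1\le q\le\log n$, with $q=1$ if $L=2$, and put $\sigma=Rq^{-1/L}$. Use grids of side $q\sigma$ in map 2 and side $\sigma$ in the other maps. Apply Lemma 5 to the main classes, separately for each cell of map 1. W.h.p., each such cell reaches a set in map $L-1$ of volume

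$$\Theta\big(q^d\sigma^{d(L-1)}\big)=\Theta(n/\sigma^d).$$

The relays of the last main class that leave this set form, in map $L$, a Poisson process of intensity $\Theta(\sigma^{-d})$. Route session $i$ through the one nearest to $b_i$. Its last leg exceeds $x$ with probability at most $e^{-c(x/\sigma)^d}$, for $x$ up to the diameter of $\Omega$.

Thus w.h.p. all last legs are at most $R\log n$. By Markov's inequality, their average is $O(\sigma/\xi)$ with probability at least $1-\xi/4$. Every earlier leg has length $O(\sigma)$, except that the leg in map 2 has length $O(q\sigma)$. Taking $q=1$ gives $\mathcal E_{\rm routing}=O(R)$ and finishes the case $L=2$.

From now on, let $L\ge3$ and $q=\lfloor c_0\log n/\log\log n\rfloor$, where $c_0>0$ is a small constant.

**3) Batches.** Place a finer grid of side $\sigma$ on map 2. Put two sessions in the same *bin* if their legs in that map start in the same cell and end in the same cell. There are $O(q^dn/\sigma^d)=\tilde O(n/R^d)$ bins. Also give every map a *side grid* of side $\sigma/q$. Two sessions in a bin conflict if their sources share a side cell in map 1, or their destinations share one in map $L$.

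Condition on the main relays. W.h.p., every ball of radius $R\log n$ contains $\tilde O(R^d)$ of them in every map. A fixed bin then allows $\tilde O(R^d)$ first carriers and $\tilde O(R^{d(L-2)})$ sequences of later carriers. Its sources are therefore confined to a region of volume $\tilde O(R^{2d})$. When all last legs are at most $R\log n$, its destinations are confined to a region of volume $\tilde O(R^{d(L-1)})$.

Both regions depend only on the main relays. Both have volume $\tilde O(n/R^d)$, because $L\ge3$. The number of sessions with one end in a specified side cell and the other end in the corresponding region is thus binomial with mean $\tilde O(1)$. By the Chernoff bound and a union bound over bins and cells, w.h.p. every session has $\tilde O(1)$ conflicts.

From each bin, greedily remove conflict-free *batches* of $h=\lfloor\sqrt R\rfloor$ sessions until only $\tilde O(h)$ remain. The number of sessions left over is $\tilde O(nh/R^d)=o(n/q)$.

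**4) Groups.** The batches depend only on the terminals and the main relays. Condition on these. For each batch, apply Lemma 5 to the side classes and side grids, starting from the $h$ distinct source cells.

Let $E_{ii'}$ be the event that a relay of the last side class moves from $F_i$ to the side cell of $b_{i'}$. The sets $F_i$ are disjoint, and so are the destination cells. Given the $F_i$, these events are therefore independent. Each has probability at least

$$p=c\,(\sigma/q)^{dL}/n=c\,q^{-d(L+1)}.$$

If $E_{ii'}$ holds, then $s_i$ can reach $t_{i'}$ at price $O(\sigma/q)$. Choose $c_0$ so small that $p^{2q}\ge h^{-1/4}$.

Open $\lfloor h/q\rfloor$ empty *groups*, each with room for $q$ sessions. Process the first $\lfloor h-2q\sqrt h\rfloor$ sessions of the batch in order. Add session $i$ to a nonfull group for which both $E_{ii'}$ and $E_{i'i}$ hold for every current member $i'$.

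At least $\sqrt h$ groups are nonfull at each step, and the events involving $i$ have not been examined before. The probability of finding no suitable group is at most

$$(1-h^{-1/4})^{\sqrt h}\le e^{-h^{1/4}}.$$

W.h.p., no failure occurs in any batch. All but $o(n/q)$ sessions then belong to groups, and there are at most $n/q$ groups.

**5) The code.** Each message in a group takes its main route into map 2. There, the arriving carriers share a cell of side $O(\sigma)$. They send their messages to one of them, at price $O(\sigma)$ each. That carrier sends the XOR to one departing carrier, at price $O(q\sigma)$. The XOR is copied to the other departing carriers at price $O(\sigma)$ each, and then follows every member's remaining main route.

Each destination also receives the other messages of its group along the side routes, at total price $O(q\cdot\sigma/q)=O(\sigma)$, and cancels them. Sessions outside groups use their main routes without coding.

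There are $O(n/q)$ long legs in map 2, each of price $O(q\sigma)$. All other costs average $O(\sigma)$ per session, with a constant depending on $\xi$. Hence $\mathcal E_{\rm coding}=O(\sigma)=O(Rq^{-1/L})$. The total failure probability is at most $3\xi/4+o(1)$. ∎
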